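# Thompson Sampling Has Optimal $\log^2 n$ Bayesian Regret in Linear Contextual Bandits with Arbitrary Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in linear contextual bandits with one parameter vector per arm, a Gaussian prior and i.i.d. contexts. Known logarithmic guarantees rely on gap, margin, diversity or density conditions on the contexts. We show that unmodified Thompson sampling has Bayesian regret $\mathcal O(\log^2 n)$ over $n$ rounds for every distribution of contexts that are bounded and bounded away from zero. No policy has a better worst-case rate in $n$. We also show that its regret is $\mathcal O(\log n)$ in probability whenever the parameter is drawn from a density, which the learner need not know. The random order of the contexts is essential: when they are sorted, every policy can be forced to incur Bayesian regret $\Omega(n^{1/3})$. Our proofs rest on a decreasing log-determinant potential that pays for each scale of gaps once over the whole horizon.

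## 1 INTRODUCTION

In a linear contextual bandit, an agent observes a vector of covariates, selects one of $K$ arms, and receives a reward whose mean is an unknown, arm-specific linear function of the covariates. The model is standard in recommendation (Li et al., 2010) and treatment assignment (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020). Its regret is of order $\sqrt n$ in the worst case and of order $\log n$ on well-behaved instances. We study the *Bayesian regret*, which averages over instances drawn from a prior.

**The question of assumptions in logarithmic regret.** The $\log n$ rate of Goldenshluger and Zeevi (2013) rests on two conditions. The *margin* condition asks that near-ties between arms be rare. The *diversity* condition asks that the contexts on which an arm is optimal have a well-conditioned covariance, so that exploitation is also informative. Weakening the margin condition alone makes the minimax regret polynomial (Goldenshluger and Zeevi, 2009).

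Both conditions involve the unknown parameter, and they need not hold uniformly under a Gaussian prior. Take two treatments whose effects are affine functions of a patient's age. If the two lines cross near the end of the age range, diversity degenerates. If they cross near an age shared by many patients, the margin degenerates. A general context distribution can produce such effects at infinitely many locations and scales. This leads to our question: *what is the optimal Bayesian regret when no regularity is imposed on the context distribution, and does Thompson sampling attain it?*

**Prior works on Bayesian regret.** Without contexts, Lai (1987) showed that the optimal Bayesian regret is asymptotically of order $\log^2 n$. Atsidakou et al. (2023) proved finite-time logarithmic bounds for a Bayesian UCB algorithm, in multi-armed bandits and in linear bandits with a fixed finite action set. They left the extension to Thompson sampling open.

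With contexts, the general guarantee for Thompson sampling is $\tilde{\mathcal O}(\sqrt n)$ (Russo and Van Roy, 2014). Raghavan et al. (2023) obtained $\tilde{\mathcal O}(n^{1/3})$ for LinUCB and greedy algorithms, in a shared-parameter model with Gaussian perturbations of the contexts. Kim and Oh (2024) obtained polylogarithmic regret for the greedy algorithm under a regularity condition on the context density. All published bounds that we know of for unrestricted context distributions are polynomial in $n$.

**Contributions.** **1)** We prove that Thompson sampling has Bayesian regret $\mathcal O(\log^2 n)$, uniformly over context distributions. The bound holds at every horizon and allows correlated priors. **2)** We give a lower bound of the same order in $n$ for all policies. **3)** We prove that the regret is $\mathcal O(\log n)$ in probability, even under a misspecified prior. **4)** We show that sorting the contexts can raise the optimal Bayesian regret to $\Omega(n^{1/3})$.

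## 2 SETTING AND ALGORITHM

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The positive semidefinite order is $\preceq$, the canonical basis is $(e_j)$, and the standard normal distribution function is $\Phi$. The letters $c$ and $C$ denote positive universal constants.

**Background.** There are $K\ge2$ arms with parameters $\theta_k\in\mathbb R^d$. The vector $\theta=(\theta_1,\dots,\theta_K)$ is drawn from $P_0=\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ is positive definite. The contexts $X_t\in\mathbb R^d$ are i.i.d. and independent of $\theta$, with an unknown distribution $\nu$ of support $\mathcal X$.

In round $t$, the agent sees $X_t$, selects $A_t\in[K]$ and observes $Y_t\sim\mathcal N(X_t^\top\theta_{A_t},\sigma^2)$. The history before round $t$ is $H_t$, and $\mathbb P_t,\mathbb E_t$ are conditional on $H_t$. The regret and the Bayesian regret are
$$
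\mathrm{Reg}_n=\sum_{t=1}^n\Delta_t,\qquad \Delta_t=\max_kX_t^\top\theta_k-X_t^\top\theta_{A_t},\qquad \mathrm{BR}_n=\mathbb E[\mathrm{Reg}_n].
$$

### 2.1 Thompson Sampling

We analyze the rule of Thompson (1933) with the exact posterior. It uses neither $n$ nor $\nu$.

> **Algorithm 1** Thompson sampling (TS)
>
> **Input:** prior $P_0$, noise variance $\sigma^2$.
>
> **For** $t=1,2,\dots$: observe $X_t$, draw $\tilde\theta$ from the posterior given $H_t$, and play $A_t=\arg\max_kX_t^\top\tilde\theta_k$.

**Problem constants.** Let $\Lambda_k$ be the $k$-th diagonal block of $\Sigma_0^{-1}$. Our only assumption on $\nu$ is that, for some $b$ and $B$,
$$
0<b\le\|x\|_{\Lambda_k^{-1}}\le B\qquad\text{for all }x\in\mathcal X,\ k\in[K].\tag{1}
$$
We set $\bar\sigma^2=\sigma^2+B^2$ and $L=\log(1+nB^2/\sigma^2)$. Two more constants enter the bounds.

The first is the smallest $\chi\ge1$ such that $(\Sigma_0)_{kk}\preceq\chi\Lambda_k^{-1}$ for all $k$. It measures the prior correlation between arms and equals $1$ when they are independent.

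The second is any $\kappa$ with the following property: for each $k$ there is a random vector $v\in\mathbb R^d$ such that
$$
\mathbb E\|v\|_{\Lambda_k}\le\kappa,\qquad \mathbb P(v^\top x\ge1)\ge1/4\quad\text{for all }x\in\mathcal X.\tag{2}
$$
The choice $v\sim\mathcal N(0,4b^{-2}\Lambda_k^{-1})$ shows that $\kappa=2\sqrt d/b$ is always valid. If the first coordinate of the contexts is an intercept equal to $1$, then $v=e_1$ gives $\kappa=\max_k\|e_1\|_{\Lambda_k}$.

**Analysis overview.** The *margin* of arm $k$ is $g_k(x,\theta)=x^\top\theta_k-\max_{j\ne k}x^\top\theta_j$. With $\lambda=\sigma^2/n$, define
$$
J_{k,\varepsilon}(\theta)=\log\frac{\det\big(\lambda\Lambda_k+\int\mathbb 1\{g_k(x,\theta)>-\varepsilon\}\,xx^\top d\nu\big)}{\det\big(\lambda\Lambda_k+\int\mathbb 1\{g_k(x,\theta)\ge\varepsilon\}\,xx^\top d\nu\big)} .
$$
It measures what the near-tied contexts add to those on which arm $k$ wins clearly. Since $xx^\top\preceq B^2\Lambda_k$, it lies in $[0,dL]$. We bound the regret through the complexity
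$$
\Gamma_n(\theta)=\sum_{k=1}^K\sum_{\varepsilon\in\mathcal E}\frac{J_{k,\varepsilon}(\theta)}{\varepsilon},\qquad 
\mathcal E=\{2^j/\kappa:\ j\in\mathbb Z,\ 2^{j}\ge e^{-L/2}/2\}.
$$

## 3 REGRET BOUNDS

### 3.1 Bayesian Regret

Our main result follows. Section 4 explains the proof, and Appendix B gives it in full.

**Theorem 3.1 (Upper bound for TS).** *For every Gaussian prior, every $\nu$ satisfying (1) and every $n\ge1$, the Bayesian regret of TS satisfies*
$$
\mathrm{BR}_n\le C\,\bar\sigma^2\kappa\,\chi^{3/2}Kd^2\log(2\chi d)\;L(1+L).
$$
*In particular, $\mathrm{BR}_n=\mathcal O(\log^2n)$.*

The distribution $\nu$ may have atoms, be singular, or depend on $n$. The bound does not involve the prior mean. For a standard normal prior, $\sigma=1$ and contexts of norm at most $2$ with an intercept, it reads $\mathcal O(Kd^2\log(2d)\log^2n)$.

**Tightness of our bound.** The order $\log^2n$ cannot be improved by any policy.

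**Theorem 3.2 (Lower bound).** *Let $K=2$, $d\ge2$, $\sigma=1$ and $P_0=\mathcal N(0,I_{2d})$. Let $\nu$ be uniform on $\{e_1+e_j:2\le j\le d\}$. For all $n\ge8d$, every policy has*
$$
\mathrm{BR}_n\ge c\,d\log^2(n/d).
$$

Here $\kappa=\chi=1$ and $\bar\sigma^2=3$. The two theorems therefore match in $n$ and differ by a factor of order $d\log d$. In terms of the horizon, arbitrary i.i.d. contexts cost no more than the context-free problem of Lai (1987).

### 3.2 Typical Regret and Prior Misspecification

The second logarithm comes from rare events. Outside an event of small probability, TS achieves the order that Goldenshluger and Zeevi (2013) obtain under margin and diversity conditions.

**Theorem 3.3 (Logarithmic regret in probability).** *Let $\nu$ satisfy (1). Run TS with any Gaussian prior $P_0$, and let $\theta$ be drawn from any distribution with a Lebesgue density. For every $\delta>0$ there is a finite $D_\delta$, depending on the problem but not on $n$, such that*
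$$
\mathbb P(\mathrm{Reg}_n>D_\delta\log n)\le\delta\qquad\text{for all }n\ge2.
$$

### 3.3 The Role of Random Order

Under a smooth prior, a near-tie is unlikely at any given context. This fact alone does not give a logarithmic rate.

**Theorem 3.4 (Lower bound for sorted contexts).** *Let $K=d=2$, $\sigma=1$ and $P_0=\mathcal N(0,I_4)$. If $X_t=(1,t/n)$ and $n\ge64$, every policy has $\mathrm{BR}_n\ge c\,n^{1/3}$.*

If the contexts are instead drawn uniformly from these same $n$ points, Theorem 3.1 gives $\mathrm{BR}_n\le C\log^2n$.

## 4 GENERAL PROOF SCHEME

Both upper bounds follow from one inequality.

**Proposition 4.1 (Regret and complexity).** *For every measurable $G\subseteq\mathbb R^{Kd}$, TS satisfies*
$$
\mathbb E\sum_{t=1}^n\Delta_t\,\mathbb 1\{\mathbb P_t(\theta\notin G)\le1/8\}\le C\bar\sigma^2\chi^{3/2}d\log(2\chi d)\;\mathbb E\big[\mathbb 1\{\theta\in G\}\,\Gamma_n(\theta)\big].
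$$

**From the posterior to the true parameter.** We first split the regret of a round by arm and by the posterior scale $\varepsilon$ of the margin. For each arm and scale, we build a matrix $Q_t$ from the true parameter. It contains the contexts on which the arm wins clearly, and the near-tied contexts that are still poorly estimated. In any fixed direction, the information that TS collects per round dominates a multiple of $Q_t$ with constant posterior probability. Exchanging the expectations over the history and over $\theta$ then lets us work with a fixed $\theta$. No high-probability confidence set is needed, which avoids a logarithmic loss.

**Paying for each scale once.** Contexts leave $Q_t$ as they are learned. Hence $\log\det Q_t$ decreases, by at most $J_{k,\varepsilon}(\theta)$ in total. Each departing context receives a share of this decrease as a credit. If the potential has moved little since the departure, this credit pays for the regret on that context.

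Otherwise, we charge each pull to the later decreases of the potential. Such a pull concerns a context whose variance has not changed much since those decreases. We show that these pulls have a total variance that is bounded independently of $n$.

**Averaging the complexity.** Shifting $\theta_k$ along a vector $v$ enlarges the region where arm $k$ wins, among contexts with $v^\top x\ge1$. Thus $J_{k,\varepsilon}$ is controlled by increments of monotone functions with range $[0,dL]$, and its prior mean is $\mathcal O(\varepsilon\kappa dL)$. Summing over $\mathcal O(1+L)$ scales gives Theorem 3.1. Monotone functions are also differentiable almost everywhere. For almost every $\theta$, this gives $J_{k,\varepsilon}(\theta)=\mathcal O(\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$, which leads to Theorem 3.3.

## 5 CONCLUSION

We determined the optimal growth of the Bayesian regret in linear contextual bandits with arm-specific parameters and arbitrary i.i.d. contexts. The worst-case order is $\log^2n$, and Thompson sampling attains it while keeping its regret of order $\log n$ in probability. We did not determine the optimal dependence on $d$ and $K$, and our universal constants are large. The proof also uses Gaussian posteriors and the freedom to move one arm's parameter without moving the others. Non-Gaussian rewards and partly shared parameters remain open.

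## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

A. Ghosh and A. Sankararaman. Breaking the $\sqrt T$ barrier: Instance-independent logarithmic regret in stochastic contextual linear bandits. *ICML*, 2022.

A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.

A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

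S.-J. Kim and M.-h. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

N. Nguyen, I. Aouali, A. György, and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*, 2025.

M. Raghavan, A. Slivkins, J. W. Vaughan, and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. *SIAM Journal on Computing*, 2023.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

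W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

Y. Zhu, J. C. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## ORGANIZATION OF THE APPENDIX

Appendix A discusses further related work and the origin of our tools. Appendix B contains all proofs.

## A EXTENDED RELATED WORK

**Fast rates in contextual bandits.** Bastani and Bayati (2020) and Bastani et al. (2021) work in our model under margin and diversity conditions. Hao et al. (2020) characterize the asymptotic regret for finitely many contexts, with constants that depend on the gaps. Ghosh and Sankararaman (2022) assume a lower bound on the covariance of the contexts.

**Shared parameters.** Zhu et al. (2026) sharpen the dependence on the prior in the $\tilde{\mathcal O}(\sqrt n)$ bound for linear-Gaussian TS. When the arms share one parameter and have unrestricted features, Raghavan et al. (2023, Section 4) prove a Bayesian lower bound of $\tilde\Omega(\sqrt n)$. Some separation between arms, such as (1) provides here, is therefore necessary.

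**Origin of the tools.** Lemma B.4 starts from the fact that the played and optimal arms have the same posterior law (Russo and Van Roy, 2014). Nguyen et al. (2025) exchange the expectations over the parameter and the history to control near-ties in best-arm identification with non-adaptive allocations. We use this exchange with adaptive sampling. Lemma B.3 is a variant of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Theorem 3.2 is a finite-time contextual version of the lower bound of Lai (1987).

## B MISSING PROOFS

### B.1 Technical Lemmas and Posterior Derivations

Let $\theta_{-k}=(\theta_j)_{j\ne k}$, and define
$$
V_{t,k}=\Lambda_k+\sigma^{-2}\sum_{u<t:\,A_u=k}X_uX_u^\top,\qquad s_{t,k}(x)=\|x\|_{V_{t,k}^{-1}}.
$$

**Lemma B.1 (Posterior).** *Given $H_t$ and $\theta_{-k}$, the vector $\theta_k$ is Gaussian with covariance $V_{t,k}^{-1}$. For $x\in\mathcal X$ and $t\le n$,*
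$$
\mathrm{Var}_t(x^\top\theta_k)\le\chi\,s_{t,k}(x)^2,\qquad \frac{e^{-L/2}}{4\kappa}\le s_{t,k}(x)\le B.
$$

*Proof.* The posterior is Gaussian. Its precision is $\Sigma_0^{-1}$ plus a block-diagonal matrix with blocks $V_{t,j}-\Lambda_j$, which gives the first claim.

Deleting the added blocks for $j\neq k$ can only increase the covariance. By the Schur complement formula, the covariance of $\theta_k$ is therefore at most $((\Sigma_0)_{kk}^{-1}+V_{t,k}-\Lambda_k)^{-1}\preceq\chi V_{t,k}^{-1}$.

Finally, $\Lambda_k\preceq V_{t,k}\preceq e^L\Lambda_k$, and (2) gives $\kappa\|x\|_{\Lambda_k^{-1}}\ge\mathbb E|v^\top x|\ge1/4$. ∎

Let $\hat\theta_k=\mathbb E_t[\theta_k\mid\theta_{-k}]$. Under $\mathbb P_t$, Lemma B.1 yields the representation
$$
g_k(x,\theta)=s_{t,k}(x)\,(Z+U),\qquad Z=\frac{x^\top(\theta_k-\hat\theta_k)}{s_{t,k}(x)}.\tag{3}
$$
Here $U$ is a function of $\theta_{-k}$, and $Z$ is standard normal and independent of $\theta_{-k}$.

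**Lemma B.2 (Gaussian facts).** *Let $Z$ be standard normal.*

*(i) For any event $A$, with $m=\min\{\mathbb P(A),\mathbb P(A^c)\}$, we have $|\mathbb E[Z\mathbb 1_A]|\le m\sqrt{2\log(1/m)}$.*

*(ii) For all $u$, we have $(\log\Phi)'(u)\le1+\max\{-u,0\}$.*

*Proof.* (i) Jensen's inequality gives $\exp(a\,\mathbb E[Z\mid A])\le e^{a^2/2}/\mathbb P(A)$ for all $a$. Optimize over $a$, and apply the result to $A$ or $A^c$.

(ii) We have $(\log\Phi)'(u)=\mathbb E[Z\mid Z\ge-u]$, which decreases in $u$. For $y\ge0$, the overshoot $Z-y$ given $Z\ge y$ has density proportional to $e^{-yr-r^2/2}$ on $r\ge0$. Its mean is largest at $y=0$, where it is below $1$. ∎

**Lemma B.3 (Pulls with slowly changing variance).** *Fix an arm $k$, a round $\tau$ and $\varrho\ge1$. Let $\mathcal T$ be the set of rounds $t\in[\tau,n]$ with $A_t=k$ and $s_{\tau,k}(X_t)\le\varrho\,s_{t,k}(X_t)$. Then*
$$
\sum_{t\in\mathcal T}s_{t,k}(X_t)^2\le8\bar\sigma^2d\log(2\varrho).
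$$

*Proof.* Write the sum as $\bar\sigma^2dz$. For $t\ge\tau$, let $W_t=V_{\tau,k}+\bar\sigma^{-2}\sum_{u\in\mathcal T,u<t}X_uX_u^\top$, so that $W_t\preceq V_{t,k}$. For $t\in\mathcal T$,
$$
\frac{\det W_{t+1}}{\det W_t}\ge1+\frac{s_{t,k}(X_t)^2}{\bar\sigma^2}\ge\exp\Big(\frac{s_{t,k}(X_t)^2}{2\bar\sigma^2}\Big).
$$
Also $\mathrm{tr}(V_{\tau,k}^{-1}W_{n+1})\le d(1+\varrho^2z)$. The inequality of arithmetic and geometric means gives $z/2\le\log(1+\varrho^2z)$. Since $1+\varrho^2z\le4\varrho^2(1+z/4)$, we get $z/2\le2\log(2\varrho)+z/4$. ∎

### B.2 Proof of Proposition 4.1

For $x\in\mathcal X$, define
$$
p_{t,k}(x)=\mathbb P_t(g_k(x,\theta)>0),\qquad w_{t,k}(x)=\mathbb E_t|g_k(x,\theta)|,
$$
$$
a_{t,k}(x)=\min\Big\{p_{t,k}(x),\ \exp\Big(-\frac{w_{t,k}(x)^2}{128\chi\,s_{t,k}(x)^2}\Big)\Big\}.
$$
Given $(\theta,H_t)$, the context $X_t$ has law $\nu$, and TS plays arm $k$ with probability $p_{t,k}(X_t)$. Let $r_t(x)=\mathbb E_t[\Delta_t\mid X_t=x]$.

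**Lemma B.4 (Regret of one round).** *We have $w_{t,k}(x)\ge\sqrt{2/\pi}\,s_{t,k}(x)$ and*
$$
r_t(x)\le8\sqrt\chi\sum_kw_{t,k}(x)\,a_{t,k}(x).
$$

*Proof.* We drop $t$ and $x$. Put $f_k=x^\top\theta_k$, $m_k=\min\{p_k,1-p_k\}$ and $\omega_k=w_k/s_k$. Ties have posterior probability zero, so Lemmas B.1 and B.2(i) give
$$
r=\sum_k\mathbb E_t\big[(f_k-\mathbb E_tf_k)\mathbb 1\{g_k>0\}\big]\le\sum_k\sqrt\chi\,s_km_k\sqrt{2\log(1/m_k)}.\tag{4}
$$

Let $\rho_k=\max_jf_j-f_k$. Then $r=\sum_kp_k\mathbb E_t\rho_k$, and $|g_k|\le\rho_k+\rho_j$ for every $j\ne k$. Since $m_k\le2p_k(1-p_k)$,
$$
\sum_km_kw_k\le2\sum_k\sum_{j\ne k}p_kp_j\,\mathbb E_t[\rho_k+\rho_j]\le4r.\tag{5}
$$

By (3), $\omega_k=\mathbb E_t|Z+U|\ge\max\{\sqrt{2/\pi},\mathbb E_t|U|\}$. This proves the first claim, and shows that $|U|\le2\omega_k$ with probability at least $1/2$. As $p_k=\mathbb E_t\Phi(U)$ and $1-p_k=\mathbb E_t\Phi(-U)$, we get $m_k\ge\Phi(-2\omega_k)/2$. Lemma B.2(ii) then gives
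$$
\log(1/m_k)\le\log4+2\omega_k+2\omega_k^2\le8\omega_k^2.
$$

Now consider the $k$-th term on the right of (4). If $m_k\ge e^{-\omega_k^2/(128\chi)}$, it is at most $m_kw_k/8$. By (5), such terms sum to at most $r/2$. Otherwise $m_k\le a_k$, and the last display bounds the term by $4\sqrt\chi\,a_kw_k$. Rearranging concludes the proof. ∎

**The potential.** Fix an arm $k$ and a scale $\varepsilon$, and drop $k$ from the notation. Let
$$
\mathcal U_t=\{x\in\mathcal X:\varepsilon/8<w_t(x)\le\varepsilon/4\},\qquad \zeta_t(x)=\varepsilon/s_t(x),\qquad\zeta_0(x)=0.
$$
The sequence $\zeta_t(x)$ is nondecreasing in $t$. Set $\gamma=2^{-15}/\chi$. By Lemma B.4 and the definition of $a_t$,
$$
\zeta_t(x)\ge3\quad\text{and}\quad a_t(x)\le e^{-4\gamma\zeta_t(x)^2}\qquad\text{for }x\in\mathcal U_t.\tag{6}
$$

Let $R=2\sqrt d$. For integers $i\ge0$, define
$$
D_i=\gamma4^i,\qquad\eta_i=D_ie^{-2D_i},\qquad\alpha_i=\frac{\gamma2^i}{R+2}.
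$$
These numbers satisfy
$$
\alpha_i\le2^i,\qquad\alpha_i(1+\alpha_i+R)\le D_i,\qquad\sum_i\eta_ie^{D_i}\le\frac43,\qquad\sum_i\eta_i\le\frac23.\tag{7}
$$
The two sums are bounded by applying $De^{-D}\le\frac43\int_{D/4}^De^{-u}du$ with $D=D_i$ and $D=2D_i$.

Let $S=\{x:|g(x,\theta)|<\varepsilon\}$ be the set of near-tied contexts. For $0\le t\le n$, define
$$
Q_t=\lambda\Lambda+\int\mathbb 1\{g(x,\theta)\ge\varepsilon\}\,xx^\top d\nu+\sum_{i\ge0}\eta_i\int_S\mathbb 1\{\zeta_t(x)<\alpha_i\}\,xx^\top d\nu .
$$
The matrices $Q_t$ are nonincreasing. Write $\Psi_t=\log\det Q_t$. By (7),
$$
\Psi_0-\Psi_n\le J_{\varepsilon}(\theta).\tag{8}
$$
Finally, define
$$
M_t=\lambda\Lambda+\int p_t(x)\,xx^\top d\nu,\qquad 
\mathcal C_t=\big\{x\in\mathcal U_t\cap S:\ \|x\|^2_{M_t^{-1}}\le12\|x\|^2_{Q_t^{-1}}\big\}.
$$
The objects $\mathcal U_t,\zeta_t,a_t,M_t$ depend only on $H_t$. The objects $S,Q_t,\mathcal C_t$ also depend on $\theta$.

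**Lemma B.5 (Posterior comparison).** *For every $x\in\mathcal U_t$, we have $\mathbb P_t(x\in\mathcal C_t)\ge1/4$.*

*Proof.* Let $E=\{\|\theta_k-\hat\theta_k\|_{V_t}\le R\}$. Markov's inequality gives $\mathbb P_t(E^c)\le d/R^2=1/4$.

Take any $x'\in\mathcal X$, write $\zeta=\zeta_t(x')$, and use (3) at $x'$. On $E$ we have $|Z|\le R$. Hence the event $E\cap\{g(x',\theta)>-\varepsilon\}$ requires $U>-\zeta-R$. For such $U$, Lemma B.2(ii) bounds its conditional probability given $\theta_{-k}$ by
$$
\Phi(U+\zeta)\le e^{\zeta(1+\zeta+R)}\,\Phi(U).
$$
Averaging over $\theta_{-k}$ and using (7), we get $\mathbb P_t(E,\ x'\in S)\le e^{D_i}p_t(x')$ whenever $\zeta_t(x')<\alpha_i$. Also $\mathbb P_t(g(x',\theta)\ge\varepsilon)\le p_t(x')$. Integrating over $x'$ yields
$$
\mathbb E_t[\mathbb 1_EQ_t]\preceq\Big(1+\sum_i\eta_ie^{D_i}\Big)M_t\preceq3M_t.
$$

Let $y=M_t^{-1}x$. Markov's inequality gives
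$$
\mathbb P_t\big(E,\ \|y\|_{Q_t}^2>12\|y\|^2_{M_t}\big)\le1/4,\qquad\mathbb P_t(x\notin S)\le w_t(x)/\varepsilon\le1/4.
$$
So with probability at least $1/4$, both $x\in S$ and $\|y\|^2_{Q_t}\le12\|x\|^2_{M_t^{-1}}$ hold. In that case,
$$
\|x\|^4_{M_t^{-1}}=(x^\top y)^2\le\|x\|^2_{Q_t^{-1}}\|y\|^2_{Q_t}\le12\|x\|^2_{Q_t^{-1}}\|x\|^2_{M_t^{-1}},
$$
and therefore $x\in\mathcal C_t$. ∎

**Lemma B.6 (Cost of one scale).** *For every $\theta$,*
$$
\varepsilon^2\,\mathbb E\Big[\sum_{t=1}^n\int_{\mathcal C_t}a_t\,d\nu\ \Big|\ \theta\Big]\le C\bar\sigma^2\chi\,d\log(2\chi d)\,J_\varepsilon(\theta).
$$

*Proof.* All expectations in this proof are conditional on $\theta$. Let $\tau_i(x)$ be the first $t\ge1$ with $\zeta_t(x)\ge\alpha_i$. Define the credit
$$
q_i(x)=\eta_i\,\|x\|^2_{Q_{\tau_i(x)-1}^{-1}}
$$
if $\tau_i(x)\le n$, and $q_i(x)=0$ otherwise. Concavity of $\log\det$ and (8) give
$$
\sum_i\int_Sq_i\,d\nu=\sum_{t=1}^n\mathrm{tr}\big(Q_{t-1}^{-1}(Q_{t-1}-Q_t)\big)\le\Psi_0-\Psi_n\le J_\varepsilon(\theta).\tag{9}
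$$

Say that $x$ is *in band $i$* at time $t$ if $2^i\le\zeta_t(x)<2^{i+1}$. By (6), each $x\in\mathcal C_t$ is in a unique band $i\ge0$, and then $\tau_i(x)\le t$ by (7). Put $x$ in $\mathcal C_t'$ if $\Psi_{\tau_i(x)-1}-\Psi_t\le D_i$, and in $\mathcal C_t''$ otherwise. Both sets are determined by $(\theta,H_t)$.

*Case 1: the potential has moved little.* Let $x\in\mathcal C'_t$ be in band $i$. The eigenvalues of $Q_t^{-1}Q_{\tau_i(x)-1}$ are at least $1$, and their product is at most $e^{D_i}$. Hence $Q_{\tau_i(x)-1}\preceq e^{D_i}Q_t$, and
$$
\|x\|^2_{M_t^{-1}}\le12\|x\|^2_{Q_t^{-1}}\le\frac{12e^{3D_i}}{D_i}\,q_i(x).
$$
The Cauchy–Schwarz inequality gives $s_t(x)^4\le\|x\|^2_{M_t^{-1}}\|V_t^{-1}x\|^2_{M_t}$. Moreover, $\varepsilon^2\le4^{i+1}s_t(x)^2$, and $a_t(x)\le e^{-4D_i}$ by (6). Combining these bounds,
$$
\varepsilon^2a_t(x)\le\frac{48}{\gamma}\,q_i(x)\,\frac{\|V_t^{-1}x\|^2_{M_t}}{s_t(x)^2}.\tag{10}
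$$

The Sherman–Morrison formula gives
$$
s_t(x)^2-s_{t+1}(x)^2\ge\mathbb 1\{A_t=k\}\,(x^\top V_t^{-1}X_t)^2/\bar\sigma^2.
$$
We average over $(X_t,A_t)$, using that $X_t\sim\nu$ and that $\Lambda\preceq V_t$:
$$
\frac{\|V_t^{-1}x\|^2_{M_t}}{s_t(x)^2}\le\bar\sigma^2\,\mathbb E\Big[\frac{s_t(x)^2-s_{t+1}(x)^2}{s_t(x)^2}\ \Big|\ \theta,H_t\Big]+\lambda .
$$
While $x$ is in band $i$, the value $s_t(x)^2$ lies in $(\varepsilon^24^{-i-1},\varepsilon^24^{-i}]$. The ratios inside the last expectation therefore sum to at most $4$ over those rounds.

The quantity $q_i(x)\mathbb 1\{x\text{ is in band }i\text{ at time }t\}$ is determined by $(\theta,H_t)$. So (10), the tower rule and (9) yield
$$
\varepsilon^2\,\mathbb E\sum_t\int_{\mathcal C'_t}a_t\,d\nu\le\frac{48}\gamma(4\bar\sigma^2+n\lambda)\,J_\varepsilon(\theta)\le\frac{240\,\bar\sigma^2}{\gamma}J_\varepsilon(\theta).
$$

*Case 2: the potential has moved a lot.* Since $a_t\le p_t$,
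$$
\varepsilon^2\,\mathbb E\sum_t\int_{\mathcal C''_t}a_t\,d\nu\le\mathbb E\sum_t\varepsilon^2\,\mathbb 1\{A_t=k,\ X_t\in\mathcal C''_t\}.\tag{11}
$$
Let $x\in\mathcal C_t''$ be in band $i$, and set $\varrho=2(R+2)/\gamma$. For all $\tau\ge\tau_i(x)$ we have $\zeta_\tau(x)\ge\alpha_i\ge\zeta_t(x)/\varrho$, that is, $s_\tau(x)\le\varrho s_t(x)$. Also,
$$
\zeta_t(x)^2\le\frac{4D_i}\gamma\le\frac4\gamma\big(\Psi_{\tau_i(x)-1}-\Psi_t\big).
$$
Since $\varepsilon^2=\zeta_t(x)^2s_t(x)^2$, it follows that
$$
\varepsilon^2\le\frac4\gamma\sum_{\tau=1}^t(\Psi_{\tau-1}-\Psi_\tau)\,s_t(x)^2\,\mathbb 1\{s_\tau(x)\le\varrho s_t(x)\}.
$$
Insert this bound in (11) with $x=X_t$ and exchange the sums over $t$ and $\tau$. Applying Lemma B.3 for each $\tau$, and then (8), bounds (11) by $32\gamma^{-1}\bar\sigma^2d\log(2\varrho)J_\varepsilon(\theta)$.

We conclude by adding the two cases, since $\gamma^{-1}=2^{15}\chi$ and $\varrho\le2^{18}\chi\sqrt d$. ∎

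**Proof of Proposition 4.1.** We restore the indices $k$ and $\varepsilon$. Each $x\in\mathcal X$ lies in $\mathcal U_{t,k,\varepsilon}$ for exactly one $\varepsilon$ of the form $2^j/\kappa$. By (6) and Lemma B.1, this scale satisfies $\varepsilon\ge3s_{t,k}(x)\ge e^{-L/2}/(2\kappa)$, so it belongs to $\mathcal E$. Lemma B.4 gives
$$
\mathbb E_t\Delta_t\le2\sqrt\chi\sum_k\sum_{\varepsilon\in\mathcal E}\varepsilon\int_{\mathcal U_{t,k,\varepsilon}}a_{t,k}\,d\nu .
$$
Suppose that $\mathbb P_t(\theta\notin G)\le1/8$. By Lemma B.5, $\mathbb P_t(\theta\in G,\ x\in\mathcal C_{t,k,\varepsilon})\ge1/8$ for every $x\in\mathcal U_{t,k,\varepsilon}$. Therefore
$$
\mathbb 1\{\mathbb P_t(\theta\notin G)\le1/8\}\,\mathbb E_t\Delta_t\le16\sqrt\chi\sum_k\sum_{\varepsilon\in\mathcal E}\varepsilon\,\mathbb E_t\Big[\mathbb 1\{\theta\in G\}\int_{\mathcal C_{t,k,\varepsilon}}a_{t,k}\,d\nu\Big].
$$
Sum over $t$ and take expectations. On the right, condition on $\theta$ and apply Lemma B.6. ∎

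### B.3 Proofs of the Upper Bounds

Fix an arm $k$. For $v\in\mathbb R^d$ and $u\in\mathbb R$, we write $\theta+uv$ for the parameter obtained by adding $uv$ to $\theta_k$. Define
$$
\mathcal X_v=\{x\in\mathcal X:v^\top x\ge1\},\qquad W_v(\theta)=\int_{\mathcal X_v}\mathbb 1\{g_k(x,\theta)\ge0\}\,xx^\top d\nu,
$$
$$
\ell_v(\theta)=\log\frac{\det(\lambda\Lambda_k+W_v(\theta))}{\det(\lambda\Lambda_k)}\in[0,dL].
$$

**Lemma B.7 (Reduction to monotone increments).** *Let $v$ be a random vector with $\mathbb P(v^\top x\ge1)\ge\beta$ for all $x\in\mathcal X$. Then, for every $\theta$ and $\varepsilon$,*
$$
\beta\,J_{k,\varepsilon}(\theta)\le\mathbb E_v\big[\ell_v(\theta+\varepsilon v)-\ell_v(\theta-\varepsilon v)\big].
$$

*Proof.* For $M\succ0$ and $N\succeq0$, let
$$
F(M,N)=\log\frac{\det(M+N)}{\det M}=\int_0^1\mathrm{tr}\big(N(M+uN)^{-1}\big)\,du.
$$
With $S$ as in Appendix B.2, take
$$
M=\lambda\Lambda_k+\int\mathbb 1\{g_k(x,\theta)\ge\varepsilon\}\,xx^\top d\nu,\qquad N=\int_Sxx^\top d\nu,
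$$
so that $J_{k,\varepsilon}(\theta)=F(M,N)$. Let $M_v=\lambda\Lambda_k+W_v(\theta-\varepsilon v)$ and $N_v=\int_{S\cap\mathcal X_v}xx^\top d\nu$.

The identity $g_k(x,\theta+uv)=g_k(x,\theta)+u\,v^\top x$ shows that
$$
M_v\preceq M,\qquad M_v+N_v\preceq\lambda\Lambda_k+W_v(\theta+\varepsilon v).
$$
Since also $N_v\preceq N$,
$$
\ell_v(\theta+\varepsilon v)-\ell_v(\theta-\varepsilon v)\ge F(M_v,N_v)\ge\int_0^1\mathrm{tr}\big(N_v(M+uN)^{-1}\big)\,du .
$$
The claim follows from $\mathbb E_vN_v\succeq\beta N$. ∎

**Proof of Theorem 3.1.** For fixed $v$ and $\theta\sim P_0$, the laws of $\theta+\varepsilon v$ and $\theta-\varepsilon v$ have Kullback–Leibler divergence $2\varepsilon^2\|v\|^2_{\Lambda_k}$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\|v\|_{\Lambda_k}$. Since $\ell_v\in[0,dL]$, Lemma B.7 and (2) give
$$
\mathbb E\,J_{k,\varepsilon}(\theta)\le4dL\kappa\varepsilon .
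$$
We use this bound for the scales $\varepsilon\le1/\kappa$ in $\mathcal E$, of which there are at most $2+L$. For the larger scales we use $J_{k,\varepsilon}\le dL$, and the reciprocals of these scales sum to $\kappa$. Hence
$$
\mathbb E\,\Gamma_n(\theta)\le KdL\kappa\,\big(4(2+L)+1\big)\le9Kd\kappa L(1+L).
$$
Proposition 4.1 with $G=\mathbb R^{Kd}$ completes the proof. ∎

**Proof of Theorem 3.3.** We first show that
$$
\sup_{n\ge2}\ \Gamma_n(\theta)/\log n<\infty\qquad\text{for Lebesgue-almost every }\theta.\tag{12}
$$
Fix $k$, $v\neq0$ and $\theta$. The map $W(u)=W_v(\theta+uv)$ is nondecreasing in the semidefinite order, so its range changes at most $d$ times. Each of its quadratic forms is monotone, so $W$ is differentiable almost everywhere by Lebesgue's theorem.

Take a point $u$ where $W$ is differentiable and its range is locally constant. On this range, $W(u-\varepsilon)$ is uniformly positive definite for small $\varepsilon$, while $W(u+\varepsilon)-W(u-\varepsilon)=\mathcal O(\varepsilon)$. Thus $W(u+\varepsilon)\preceq(1+\mathcal O(\varepsilon))W(u-\varepsilon)$. By Fubini's theorem, for almost every $\theta$,
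$$
\ell_v(\theta+\varepsilon v)-\ell_v(\theta-\varepsilon v)=\mathcal O(\varepsilon)\quad\text{as }\varepsilon\to0,\text{ uniformly in }\lambda.
$$

Now let $v$ be uniform on the $2d$ vectors $\pm(\sqrt d/b)\Lambda_k^{-1/2}e_j$. By (1), Lemma B.7 applies with $\beta=1/(2d)$. So for almost every $\theta$ there are $h(\theta)<\infty$ and $\varepsilon_0(\theta)\in(0,1/\kappa]$ such that $J_{k,\varepsilon}(\theta)\le h(\theta)\varepsilon$ for all $k$, all $n$ and all $\varepsilon\le\varepsilon_0(\theta)$. Using $J_{k,\varepsilon}\le dL$ at the other scales,
$$
\Gamma_n(\theta)\le K\big((2+L)h(\theta)+2dL/\varepsilon_0(\theta)\big).
$$
This proves (12).

Suppose first that $\theta\sim P_0$. By (12), there are $h<\infty$ and a set $G$ with $P_0(G^c)\le\delta/16$ on which $\Gamma_n\le h\log n$ for all $n\ge2$. The process $\mathbb P_t(\theta\notin G)$ is a nonnegative martingale. By Doob's inequality, it stays at most $1/8$ forever with probability at least $1-\delta/2$. On that event, $\mathrm{Reg}_n$ equals the sum in Proposition 4.1, whose expectation is $\mathcal O(\log n)$. Markov's inequality at level $\delta/2$ gives the claim.

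Finally, let $\theta$ have any Lebesgue density. The joint law of $\theta$ and the infinite history is then absolutely continuous with respect to the joint law under $P_0$. So there is $\delta'>0$ such that every event of probability at most $\delta'$ under the latter has probability at most $\delta$ under the former. Apply the previous paragraph with $\delta'$. ∎

### B.4 Proofs of the Lower Bounds

We use two standard results (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). The first is the Bretagnolle–Huber inequality: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$. The second concerns a fixed policy and unit-variance Gaussian rewards. The divergence between the laws of the first $m$ rounds under $\theta$ and $\theta'$ equals
$$
\tfrac12\,\mathbb E_\theta\sum_{t\le m}\big(X_t^\top(\theta_{A_t}-\theta'_{A_t})\big)^2.
$$

**Proof of Theorem 3.2.** Condition on the sequence of contexts. Fix $x=e_1+e_j$ and suppose that it occurs $m\ge2$ times. Let $N$ be the number of pulls of arm 2 at $x$, and let $R_j(\theta)$ be the expected regret incurred at $x$.

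Write $\Delta=x^\top(\theta_1-\theta_2)$. For $\Delta>0$, let $\theta'$ be obtained by adding $2\Delta$ to $\theta_{2,j}$. This turns $\Delta$ into $-\Delta$ and affects no other context. The divergence between the two instances is $2\Delta^2\mathbb E_\theta N=2\Delta R_j(\theta)$.

Let $T=R_j(\theta)+R_j(\theta')$. The Bretagnolle–Huber inequality with $A=\{N\ge m/2\}$ gives $T\ge\frac{m\Delta}4e^{-2\Delta T}$. Since $2\Delta T\le e^{2\Delta T}$, it follows that
$$
T\ge\frac{\log(m\Delta^2/2)}{4\Delta}.
$$

We have $\Delta=u-\theta_{2,j}$, where $u=\theta_{1,1}+\theta_{1,j}-\theta_{2,1}\sim\mathcal N(0,3)$. Condition on all coordinates except $\theta_{2,j}$. When $|u|\le1$, the conditional density of $\Delta$ on $[-1,1]$ is at least $e^{-2}/\sqrt{2\pi}$. Pairing $\Delta$ with $-\Delta$ gives
$$
\mathbb E\,R_j(\theta)\ge c\int_{\sqrt{2/m}}^1\frac{\log(m\Delta^2/2)}{4\Delta}\,d\Delta=\frac c{16}\log^2(m/2).
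$$

For $n\ge8d$, Chebyshev's inequality gives $m\ge n/(2d)$ with probability at least $1/2$. In that case $\log(m/2)\ge\frac13\log(n/d)$. Summing over the $d-1$ contexts proves the theorem. ∎

**Proof of Theorem 3.4.** Let $\Theta$ be the set of $\theta$ such that $\|\theta_1\|_2\le1$ and $(\theta_2-\theta_1)^\top(1,u)=\beta(u-u_0)$ for all $u$, with some $\beta\in[1,2]$ and $u_0\in[1/2,1]$. This set is compact and has positive volume. Let $h=n^{-1/3}$. For $\theta\in\Theta$, obtain $\theta'$ by adding $h$ to the intercept of arm 2. Write $R(\theta)$ for the expected regret under $\theta$, and let $T=R(\theta)+R(\theta')$.

Let $\mathcal W$ be the set of rounds with $\beta(t/n-u_0)\in[-2h/3,-h/3]$. For $n\ge64$, we have $|\mathcal W|\ge nh/6-1\ge nh/12$. Under $\theta'$, each pull of arm 1 in $\mathcal W$ costs at least $h/3$. Under $\theta$, each pull of arm 2 up to the last round of $\mathcal W$ costs at least $h/3$. The divergence up to that round is therefore at most
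$$
\frac{h^2}2\cdot\frac{3R(\theta)}h\le\frac{3hT}2 .
$$

Apply the Bretagnolle–Huber inequality to the event that arm 2 is played in at least half of the rounds of $\mathcal W$. Since $nh^3=1$,
$$
hT\ge\frac{|\mathcal W|h^2}{12}\,e^{-3hT/2}\ge\frac1{144}\,e^{-3hT/2}.
$$
Hence $T\ge c/h$. The map $\theta\mapsto\theta'$ is a translation, and the prior density is bounded below by a universal constant on $\Theta$ and on its translate. Integrating over $\Theta$ gives $\mathrm{BR}_n\ge c\,n^{1/3}$. ∎
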